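\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremprime}{Theorem 1$'$}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Universality of almost periodic orbits: a short proof]{A short proof of the universality of almost periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nakayama and Yoneda proved that every orbit of a Lipschitz self-map of a cube is approximated by eventually periodic functions, with an error bound that grows exponentially in time. We prove this in a few lines, with a smaller constant, by cutting the orbit off at a suitable time. A second short argument, a single telescoping sum, retains the finite-state structure of their approximations as well. We include proofs of their two accompanying theorems.
\end{abstract}

\maketitle

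\section{Introduction}

In this paper we give a short proof of the approximation theorem of Nakayama and Yoneda \cite[Theorem 1]{NY}. We begin with the setting. Fix $d\in\mathbb{Z}_{\geq1}$ and write $|\cdot|$ for the Euclidean norm. Let $\Phi:[-1,1]^d\to[-1,1]^d$ and $\gamma>1$ satisfy
\begin{equation}\label{Lip}
|\Phi(W)-\Phi(W')|\leq\gamma|W-W'|\quad\text{for}\quad W,W'\in[-1,1]^d,
\end{equation}
and let $y:\mathbb{Z}_{\geq0}\to[-1,1]^d$ be an orbit, that is, $y(t+1)=\Phi(y(t))$. Put
\begin{equation*}
C(t):=\frac{2(\gamma-\gamma^{-t+1})}{\gamma-1}+\gamma^{-t},
\quad\text{so that}\quad
C(t)\gamma^t=1+2\sum_{i=1}^t\gamma^i.
\end{equation*}
In particular, $1\leq C(t)\leq 2t+1$. The main theorem is the following. Its last sentence is an addition to the statement in \cite{NY}.

\begin{theorem}\label{main}
For every $K\in\mathbb{Z}_{\geq1}$ there are a function $y^*_K:\mathbb{Z}_{\geq0}\to[-1,1]^d$, integers $L_K,T_K\geq1$ and $M_K\geq0$, and vectors $a_m,b_m\in\mathbb{R}^d$ such that
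\begin{equation}\label{trig}
y^*_K(t)=\sum_{m=0}^{M_K}\left(a_m\sin\frac{2\pi mt}{L_K}+b_m\cos\frac{2\pi mt}{L_K}\right)
\quad\text{for}\quad t\geq T_K
\end{equation}
and
\begin{equation}\label{ineq}
|y^*_K(t)-y(t)|\leq C(t)\gamma^t\frac{\sqrt d}{K}\quad\text{for}\quad t\geq0.
\end{equation}
Moreover, one can take $L_K=1$ and $M_K=0$, and replace $C(t)$ by $1$.
\end{theorem}

The proof in \cite{NY} rounds the orbit to a grid, selects a successor for each grid point visited, iterates this selection, solves a recurrence inequality for the error, and finds a cycle (see \cite{NY2} for a related construction). It can be shortened by standard means: iterate the rounded map, whose orbits are eventually periodic \cite[Section 1.1]{G}, and use the error estimate for pseudo-orbits (see \cite[Lemma 4]{JABV} for example). That route still needs a grid, the pigeonhole principle and an error recurrence.

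Our proof needs none of these, and does not even use \eqref{Lip}. It rests on the familiar fact that an exponential error bound imposes nothing once it exceeds the size of the phase space (see the remark ``Informative window'' in \cite{JABV}). Our observation is that the periodic part may be postponed until that time.

The proof thus also shows that \eqref{trig} and \eqref{ineq} alone say nothing about the long-time behavior of $y$. The functions constructed in \cite{NY} have a further property, which is not part of the statement there: they are orbits of a map on a finite grid whose transitions are read off from $y$. We next show that this too can be had by a short argument. Let $\bar y_K(t)$ be a point of the grid $\{2k/K-1:k=0,1,\dots,K\}^d$ nearest to $y(t)$, with ties broken by any fixed rule, so that
\begin{equation}\label{round}
|\bar y_K(t)-y(t)|\leq\delta:=\frac{\sqrt d}{K}.
\end{equation}
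Let $N$ be the first time at which $\bar y_K$ repeats a value. Since the grid has $(K+1)^d$ points, we have
\begin{equation*}
\bar y_K(N)=\bar y_K(T)\quad\text{with}\quad 0\leq T<N\leq(K+1)^d.
\end{equation*}

\begin{theoremprime}
Put $L:=N-T$, and define $y^*_K(t):=\bar y_K(t)$ for $t<N$ and $y^*_K(t):=y^*_K(t-L)$ for $t\geq N$. Then \eqref{trig} holds with $L_K=L$, $M_K=L-1$ and $T_K=\max\{T,1\}$, and \eqref{ineq} holds in the sharper form
\begin{equation}\label{sharp}
|y^*_K(t)-y(t)|\leq\Bigl(1+2\sum_{0\leq i\leq t-N}\gamma^i\Bigr)\frac{\sqrt d}{K}\quad\text{for}\quad t\geq0.
\end{equation}
Furthermore, $y^*_K(t+1)=\bar y_K(r+1)$, where $r$ is the first time with $\bar y_K(r)=y^*_K(t)$.
\end{theoremprime}

The last assertion says that this $y^*_K$ is exactly the function of \cite{NY} obtained by selecting each successor at the first visit. Closing an orbit at a near return is a standard device (see \cite{Co} for example). Here it replaces the successor map and the error recurrence by one telescoping sum.

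For completeness we also prove the other two theorems of \cite{NY}. For these we keep the ideas used there, namely a uniformly Cauchy sequence and the Jordan normal form.

\begin{definition}
A function $f:\mathbb{R}\to\mathbb{R}^d$ is \emph{almost periodic} if it is a uniform limit on $\mathbb{R}$ of trigonometric polynomials, that is, of finite sums $\sum_kc_ke^{i\lambda_kx}$ with $c_k\in\mathbb{C}^d$ and $\lambda_k\in\mathbb{R}$.
\end{definition}

\begin{theorem}\label{conditional}
Let $\{y^*_K\}_K$ be any family satisfying \eqref{trig} and \eqref{ineq}. Let $K_1<K_2<\cdots$, and put $\mathcal L_j:=\operatorname{lcm}(L_{K_j},L_{K_{j+1}})$. Enlarge the times $T_{K_j}$, if necessary, so that each $T_{K_{j+1}}-T_{K_j}$ is a nonnegative multiple of $L_{K_j}$. If
\begin{equation}\label{condition}
\sum_j(2T_{K_{j+1}}+2\mathcal L_j+1)\frac{\gamma^{T_{K_{j+1}}+\mathcal L_j}}{K_j}<\infty,
\end{equation}
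then some almost periodic function $ap$ satisfies
\begin{equation}\label{conv}
\sup_{0\leq t\leq\mathcal L_j}|y(t+T_{K_j})-ap(t)|\to0\quad(j\to\infty).
\end{equation}
\end{theorem}

The last theorem concerns orbits that follow an autoregressive model with real coefficients $p_1,\dots,p_d$:
\begin{equation}\label{AR}
y(t)=(z(t),\dots,z(t-d+1))^{\top},\qquad
z(t+1)=\sum_{\ell=1}^dp_\ell z(t+1-\ell)\quad(t\geq0).
\end{equation}

\begin{theorem}\label{ARtheorem}
If $y$ satisfies \eqref{AR}, then there is an almost periodic function $ap$ with $y(t)-ap(t)\to0$ as $t\to\infty$. This property determines $ap$ uniquely on $\mathbb{Z}$, and the convergence is exponentially fast.
\end{theorem}

\begin{remark}
The uniqueness asserted in \cite[Theorem 3]{NY} has to be understood on $\mathbb{Z}$, since $\sin\pi x$ vanishes there. Note also that condition \eqref{condition} depends on the family $\{y^*_K\}_K$. It fails for the family in our proof of Theorem \ref{main}, where $\gamma^{T_K}\geq K$. For this reason we prove Theorem \ref{conditional} for every family, including all those constructed in \cite{NY}.
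\end{remark}

\section{Proof of theorems}

\noindent
{\it Proof of Theorem \ref{main}.}
\
Since $\gamma>1$, there is an integer $T_K\geq1$ with $\gamma^{T_K}\geq K$. Define
\begin{equation*}
y^*_K(t):=
\begin{cases}
y(t)&(t<T_K),\\
0&(t\geq T_K).
\end{cases}
\end{equation*}
Then \eqref{trig} holds with $L_K=1$, $M_K=0$ and $a_0=b_0=0$. The error is zero for $t<T_K$, and for $t\geq T_K$ it is
\begin{equation*}
|y(t)|\leq\sqrt d\leq\gamma^t\frac{\sqrt d}{K}.
\end{equation*}
As $C(t)\geq1$, this gives \eqref{ineq}.\qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem 1$'$.}
\
By \eqref{round} we have $|y(T+L)-y(T)|\leq2\delta$, and hence, by \eqref{Lip},
\begin{equation*}
|y(s+L)-y(s)|\leq2\delta\gamma^{s-T}\quad\text{for}\quad s\geq T.
\end{equation*}
Given $t\geq0$, take the least $n\geq0$ with $r:=t-nL<N$. Then $y^*_K(t)=\bar y_K(r)$, and $r\geq T$ unless $n=0$. Summing over the $n$ values $s=r,r+L,\dots,t-L$, we obtain
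\begin{equation*}
|y^*_K(t)-y(t)|\leq\delta+|y(r)-y(t)|\leq\delta+2\delta\sum_s\gamma^{s-T}.
\end{equation*}
The exponents $s-T$ are distinct integers in $[0,t-N]$, so \eqref{sharp} follows. Since $N\geq1$ and $\gamma>1$, it implies \eqref{ineq}.

The function $y^*_K$ has period $L$ on $t\geq T$. The $L$ sequences $e^{2\pi imt/L}$ $(0\leq m<L)$ are linearly independent by Vandermonde's determinant, so they span all sequences of period $L$. Taking real parts gives \eqref{trig}.

Finally, the values $\bar y_K(0),\dots,\bar y_K(N-1)$ are distinct, so $r$ is the first time at which $\bar y_K$ takes the value $y^*_K(t)$. As $y^*_K=\bar y_K$ on $[0,N]$, we have $y^*_K(t+1)=y^*_K(r+1)=\bar y_K(r+1)$.\qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{conditional}.}
\
Let $\varepsilon_j$ be $\sqrt d$ times the $j$-th term of \eqref{condition}. By \eqref{ineq} and $C(s)\leq2s+1$,
\begin{equation}\label{window}
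|y^*_K(s)-y(s)|\leq\varepsilon_j\quad\text{for}\quad K\in\{K_j,K_{j+1}\},\quad 0\leq s\leq T_{K_{j+1}}+\mathcal L_j.
\end{equation}
Let $f_j:\mathbb{R}\to\mathbb{R}^d$ be the function of period $L_{K_j}$ that equals $y^*_{K_j}(t+T_{K_j})$ at each $t\in\mathbb{Z}_{\geq0}$ and is affine between consecutive integers. Then $|f_{j+1}-f_j|$ attains its maximum at an integer $t\in[0,\mathcal L_j]$. By the divisibility assumption and \eqref{window}, this maximum is
\begin{equation*}
|y^*_{K_{j+1}}(t+T_{K_{j+1}})-y^*_{K_j}(t+T_{K_{j+1}})|\leq2\varepsilon_j.
\end{equation*}
Hence $f_j$ converges uniformly on $\mathbb{R}$ to a function $ap$. By Weierstrass's theorem every continuous periodic function is a uniform limit of trigonometric polynomials, so $ap$ is almost periodic. By \eqref{window} again, the supremum in \eqref{conv} is at most $\varepsilon_j+2\sum_{i\geq j}\varepsilon_i$, which tends to $0$.\qed

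\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{ARtheorem}.}
\
We have $y(t+1)=Ay(t)$, where $A$ is the companion matrix of $\mu^d-\sum_\ell p_\ell\mu^{d-\ell}$. Let $V\subset\mathbb{C}^d$ be the span of the orbit. It is invariant under $A$, and the powers of $A|_V$ are bounded because $A^ty(s)=y(s+t)$ stays in the cube. Thus each Jordan block of $A|_V$ either has an eigenvalue of modulus less than $1$, or has size one and an eigenvalue $e^{i\lambda_k}$ with $\lambda_k\in\mathbb{R}$. Therefore
\begin{equation*}
y(t)=\sum_kc_ke^{i\lambda_kt}+O(\rho^t)\quad\text{for some}\quad c_k\in\mathbb{C}^d,\quad 0<\rho<1,
\end{equation*}
and we take $ap(x):=\operatorname{Re}\sum_kc_ke^{i\lambda_kx}$.

For uniqueness, let $f$ be almost periodic with $f(n)\to0$ along the positive integers, and let $P$ be a trigonometric polynomial with $\sup|f-P|\leq\varepsilon$. By the pigeonhole principle on a torus, there are integers $n_j\to\infty$ with $e^{i\lambda n_j}\to1$ for every frequency $\lambda$ of $P$. For $t\in\mathbb{Z}$ we get $|P(t)|=\lim_j|P(t+n_j)|\leq\varepsilon$, and so $|f(t)|\leq2\varepsilon$. As $\varepsilon>0$ is arbitrary, $f=0$ on $\mathbb{Z}$.\qed

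\begin{remark}
It is asked in \cite[Remark 1]{NY} whether \eqref{condition} holds for autoregressive models, and whether the functions $ap$ in Theorems \ref{conditional} and \ref{ARtheorem} agree. Suppose that $\Phi(W)=AW$ on the whole cube, with $A$ as above. Then a cut-off gives a family $\{y^*_K\}_K$ for which both answers are affirmative.

Indeed, invariance of the cube gives $\sum_\ell|p_\ell|\leq1$. An eigenvalue $\mu$ with $|\mu|=1$ satisfies $\sum_\ell p_\ell\mu^{-\ell}=1$. This forces $p_\ell\mu^{-\ell}=|p_\ell|$ for every $\ell$, with some $p_\ell\neq0$, so $\mu$ is a root of unity. Hence on $\mathbb{Z}$ the function $ap$ of Theorem \ref{ARtheorem} has an integer period $q\geq1$, and its values $ap(t)=\lim_ny(t+nq)$ lie in the cube.

Choose $c\geq1$ with $|y(t)-ap(t)|\leq c\rho^t$ for $t\geq0$, and let $T_K$ be the least positive multiple of $q$ with $(\gamma/\rho)^{T_K}\geq cK$. Put $y^*_K(t):=y(t)$ for $t<T_K$ and $y^*_K(t):=ap(t)$ for $t\geq T_K$. Then \eqref{trig} holds with $L_K=q$, and \eqref{ineq} holds because $c\rho^t\leq\gamma^t/K$ for $t\geq T_K$. For $K_j=2^j$ we have
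\begin{equation*}
T_{K_j}=O(j)\quad\text{and}\quad\gamma^{T_{K_j}}=O(2^{\theta j}),\quad\text{where}\quad\theta:=\frac{\log\gamma}{\log(\gamma/\rho)}<1.
\end{equation*}
So the $j$-th term of \eqref{condition} is $O(j2^{-(1-\theta)j})$, and the series converges. Since $q$ divides $T_{K_j}$, every $f_j$ in the proof of Theorem \ref{conditional} equals $ap$ on $\mathbb{Z}$, and so does their limit. We make no claim about the same question for the grid-valued families of \cite{NY}.
\end{remark}

\end{document}
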